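# Limits of intervention selection with latent variables given local background knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

In the presence of latent confounders, observational data determine a partial ancestral graph (PAG), whose circles stand for undecided causal relations. Wang, Qin and Zhou gave complete rules for orienting a PAG with *local* background knowledge, and built an active learning framework in which each intervention reveals the marks at one variable. We ask how well the interventions in this framework can be selected when the goal is to identify as many circles as possible within a budget. Without latent variables, a constant-factor approximation is known. With latent confounders and no selection bias, we prove that no randomized polynomial-time strategy achieves a factor $d^{1-\varepsilon}$ on all PAGs with $d$ vertices, for any $\varepsilon>0$, unless NP = RP. This holds under the uniform prior on the equivalence class, even if the strategy is shown the true graph and may exceed the budget by any constant factor. The exponent is optimal, since selecting the variables with the most circles achieves a factor $d$. The proof rests on an exactly described family of equivalence classes in which identification simulates reachability in a switching network. The same family gives two unconditional results. The sets that identify one tail, among given candidate variables, can form any nontrivial upward-closed family. And the best gain from $k$ interventions can grow like $2^k d$, up to logarithmic factors, until it is nearly quadratic in $d$.

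**Keywords:** Causal discovery; Background knowledge; Latent variables; Experiment design; Hardness of approximation

## 1. Introduction

When some common causes are unobserved, the causal relations among the observed variables can be described by a maximal ancestral graph (MAG) [2]. Conditional independences determine only its Markov equivalence class. The class is summarized by a PAG, in which every undecided mark is a circle [3]. Removing circles requires *background knowledge* (BK), usually obtained from experiments.

Wang et al. [1] settled what can be deduced when BK is *local*, that is, when it specifies all the marks at some variables. Their orientation rules are sound and complete. They then proposed an active learning framework that repeatedly selects a variable, intervenes on it to obtain local BK, and applies the rules. For the selection they offered a baseline, the maximum entropy criterion of He and Geng [4] under the uniform distribution on MAGs. In their experiments it improved little on random selection, which they attributed to a difficulty intrinsic to latent variables.

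The deduction step cannot be improved, because it is complete. This leaves the question: *how much of the power of the rules can an efficient selection criterion exploit?* We measure this by the number of circles identified with $k$ interventions. Under causal sufficiency the answer is favorable. An edge oriented by several interventions is already oriented by one of them, so the gain is submodular and greedy selection obtains a $1-1/e$ fraction of the best expected gain of any $k$ variables [5]. With the sampler of [6], this guarantee can be approached arbitrarily closely in randomized polynomial time.

In this paper, we show that essentially no such guarantee survives latent confounding. The $k$ variables with the most circles always carry a $k/d$ fraction of all circles, so a factor $d$ is achieved without using any rule. In the worst case, no efficient criterion improves on this exponent, under standard complexity assumptions.

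Our contributions, all in the absence of selection bias, are the following.

1. We construct PAGs in which identification from local BK simulates reachability in a read-once switching network (Theorem 1 and Proposition 1). Consequently, pieces of local BK can interact according to any nonconstant monotone Boolean function (Theorem 2), and the gain can grow exponentially with the budget (Theorem 3).
2. We prove that, given the true MAG, it is NP-hard to tell whether $k$ variables can identify all but a $d^{\varepsilon-1}$ fraction of the circles, or at most a $d^{\varepsilon-1}$ fraction (Theorem 4).
3. We prove that, unless NP = RP, no polynomial-time strategy achieves a factor $d^{1-\varepsilon}$ under the uniform prior of [1], whether or not it is adaptive (Theorem 5).

These are worst-case results on dense PAGs. They concern the gain within a budget, rather than the number of interventions needed to identify the entire MAG. As in [1], an intervention supplies only local marks. Exact interventional distributions may carry more information [7].

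**Related works.** The budgeted objective is due to Ghassami et al. [5], and Sussex et al. [8] extended the submodular approach to interventions on several variables. Given the true DAG, a smallest set of single-variable interventions orienting all edges, or prescribed edges, can be found in polynomial time [9,10]. These works assume causal sufficiency. Designs that allow latent variables, such as [11,12], aim at recovering a whole graph. For non-local BK, Venkateswaran and Perković [13] gave further orientation rules, and Wang and Zhou [14] proved that complete identification is NP-hard. The latter is the closest hardness result that we know. It concerns deduction from given BK, and does not apply to local BK, where deduction is tractable. Our lower bound concerns which local BK to acquire.

We borrow several ideas from complexity theory. Switching networks are classical [15]. Amplifying a constant gap with a disperser follows the approach to clique hardness in [16]. Our disperser is a zero-error list-decodable code in the sense of [17], built by pairwise independent hashing [18]. Adding gadgets to make a uniform distribution concentrate on chosen configurations is an idea from [19].

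## 2. Preliminary

A *mixed graph* has directed edges $\to$ and bi-directed edges $\leftrightarrow$, with at most one edge between two vertices. Each end of an edge carries a *mark*, which is a tail or an arrowhead. The graph is *ancestral* if it has no directed cycle and no bi-directed edge joins a vertex to one of its ancestors.

A *collider path* is a path on which both marks at every interior vertex are arrowheads. A single edge counts as a collider path. It is an *inducing path* if every interior vertex is an ancestor of an endpoint. A *MAG* is an ancestral graph with no inducing path between non-adjacent vertices [2]. As in [1], there is no selection bias and hence no undirected edge.

A collider path is *minimal* if no proper subsequence with the same endpoints is a collider path. Equivalently, it has no *shortcut*: an edge between two non-consecutive vertices of the path that has an arrowhead at each of its ends that is interior to the path. We use the following result.

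**Fact 1** (Zhao et al. [20], Theorem 2.1). *Two MAGs on the same vertices are Markov equivalent if and only if they have the same minimal collider paths.*

In particular, equivalent MAGs have the same adjacencies and the same unshielded colliders.

A PAG $\mathcal P$ represents an equivalence class $[\mathcal P]$. It shows the marks common to all members and has circles elsewhere. We write $d$ for its number of vertices and $\operatorname{circ}(\mathcal P)$ for its number of circles, so $\operatorname{circ}(\mathcal P)\le d^2$.

Let $\mathcal M\in[\mathcal P]$ be the true MAG. The *local BK regarding* a vertex set $\mathbf S$ consists of all the marks of $\mathcal M$ at vertices of $\mathbf S$. A circle is *identified by* $\mathbf S$ if all MAGs in $[\mathcal P]$ that agree with this BK have the same mark there. By Theorem 2 of [1], these are exactly the circles oriented by the BK together with the rules of that paper. Let $g(\mathbf S,\mathcal M)$ be their number, and put
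$$\operatorname{OPT}_k(\mathcal P)=\max_{|\mathbf S|\le k}\ \mathbb E\,[g(\mathbf S,\mathcal M)],$$
where $\mathcal M$ is uniform on $[\mathcal P]$. If $1\le k\le d$ and $\mathbf S$ consists of the $k$ vertices with the most circles, then for every $\mathcal M$,
$$g(\mathbf S,\mathcal M)\ \ge\ \frac kd\operatorname{circ}(\mathcal P)\ \ge\ \frac1d\operatorname{OPT}_k(\mathcal P).\tag{1}$$

## 3. Simulating networks with local BK

In this section we build the PAGs used throughout the paper. The proofs are given in Section 3.2.

### 3.1. Our results

**Definition 1** (network). A *network* is a finite acyclic directed multigraph, whose vertices and edges we call *nodes* and *arcs*, together with a set of *controls*. Each arc $e$ goes from $e^-$ to $e^+$ and is labeled by a nonempty set $\Lambda(e)$ of controls. The arcs are partitioned into *layers*. Write $u<v$ if a directed path of positive length leads from $u$ to $v$. We require:

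- **(N1)** no control labels two different arcs of one directed path;
- **(N2)** $e^+<f^+$ never holds for arcs $e,f$ in the same layer.

**Definition 2** (the graph $\mathcal M_0$). Fix a network and integers $\rho\ge1$ and $W\ge0$. The *core vertices* are the nodes, the controls, one *switch* $B_e$ for each arc $e$, and the following *sensors*.

- Each arc $e$ has $\rho$ *private* sensors $D$, for which we put $E(D)=\{e\}$.
- Each layer has $W$ *shared* sensors $D$, for which $E(D)$ is that layer.

We add a *pin* $P_A$ for each core vertex $A$, and four *anchors* $R_1,\dots,R_4$. The edges are listed below, where $u,v$ denote nodes, $X$ a control, and $D,D'$ sensors.

| Kind | Edge | Condition |
|---|---|---|
| soft | $u\to v$ | $u<v$ |
| soft | $B_e\to v$ | $e^+\le v$ |
| soft | $B_e\to D$ | $e\in E(D)$ |
| soft | $X\to D$ | $D$ is a private sensor of $e$, and $X\in\Lambda(e)$ |
| hard | $e^-\to B_e$ and $X\to B_e$ | $X\in\Lambda(e)$ |
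| hard | $X\to v$ | $X\in\Lambda(e)$ and $e^+\le v$ for some $e$ |
| hard | $e^-\to D$ | $e\in E(D)$ |
| hard | $X\to D$ | $D$ is shared, and $X\in\Lambda(e)$ for some $e\in E(D)$ |
| hard | $R_1\to P_A\to A$ | $A$ is a core vertex |
| hard | $P_A\to C$ | $A\to C$ is soft |
| bi-directed | $u\leftrightarrow v$ | $u$ and $v$ are incomparable |
| bi-directed | $D\leftrightarrow D'$ | $D\ne D'$ |
| bi-directed | $D\leftrightarrow v$ | $e^+<v$ for some $e\in E(D)$ |
| bi-directed | $R_1\leftrightarrow R_2\leftrightarrow R_3\leftrightarrow R_4\leftrightarrow R_1$ | |

By (N2), no pair of vertices receives two different edges, and *$D$ is not adjacent to $e^+$ when $e\in E(D)$*. For a set $F$ of soft edges, let $\mathcal M_F$ be the graph obtained by making the edges of $F$ bi-directed.

**Example 1.** Let $D$ be a private sensor of $e$, and suppose an intervention on $X\in\Lambda(e)$ reveals $X\leftrightarrow D$. Since $X\to B_e$, the ancestral property gives $B_e\leftrightarrow D$. Since $D$ and $e^+$ are non-adjacent, avoiding a new unshielded collider gives $B_e\to e^+$. The intervention thus establishes the directed path $e^-\to B_e\to e^+$. Such paths, obtained from different interventions, can be concatenated, and they then force tails on soft edges between distant nodes. The pins and anchors keep all marks fixed other than the tails of soft edges.

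The first theorem shows that there are no further constraints.

**Theorem 1.** *$\mathcal M_0$ is a MAG. The MAGs Markov equivalent to it are exactly the graphs $\mathcal M_F$ that satisfy:*

- **(C1)** *if $X\leftrightarrow D$ for a control $X$ and a private sensor $D$ of $e$, then $B_e\leftrightarrow D$;*
- **(C2)** *if $B_e\leftrightarrow D$ for some sensor $D$, then $B_e\to e^+$;*
- **(C3)** *if $F$ contains a soft edge from $A$ to a node $v$, then $A$ is not an ancestor of $v$ in $\mathcal M_F$.*

Call $\mathcal M_F$ *plain* if $F$ contains only edges into sensors and (C1) holds. Every plain graph belongs to the class, as (C2) and (C3) are then automatic. Let $\mathcal M_*$ be the plain MAG in which all soft edges into sensors are bi-directed.

Let $\Gamma$ be the directed graph on the nodes and switches with the edges $e^-\to B_e\to e^+$. For any vertex set $\mathbf S$, obtain $\Gamma_{\mathbf S}$ by deleting $B_e\to e^+$ whenever $\Lambda(e)\cap\mathbf S=\emptyset$. Every vertex is considered to reach itself. Let $\tau(\mathbf S)$ be the largest number of vertices that reach one vertex in $\Gamma_{\mathbf S}$. An arc $e$ is *certified* by $\mathbf S$ if the true MAG contains $X\leftrightarrow D$ for some $X\in\Lambda(e)\cap\mathbf S$ and some private sensor $D$ of $e$.

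**Proposition 1.** *The PAG of $\mathcal M_0$ is obtained by replacing the tails of the soft edges with circles. Suppose the true MAG $\mathcal M$ is plain. Let $\mathbf S$ be any vertex set, and let $A\to v$ be a soft edge into a node.*

1. *If $\Gamma$ has a directed path from $A$ to $v$ whose switches all belong to certified arcs, then $\mathbf S$ identifies the tail of $A\to v$.*
2. *If $A$ reaches neither $v$ nor a vertex of $\mathbf S$ in $\Gamma_{\mathbf S}$, then $\mathbf S$ does not identify this tail.*
3. *With $\lambda=\max_e|\Lambda(e)|$, we have $g(\mathbf S,\mathcal M)\le d\,\big(2\tau(\mathbf S)(|\mathbf S|+1)+\lambda\big)$.*

The sets that identify a given circle are closed under taking supersets. Under causal sufficiency, the minimal sets orienting an undirected edge are singletons [5]. With latent confounders they are unrestricted.

**Theorem 2.** *Let $\mathbf X$ be a finite set, and let $\mathcal F$ be a nonempty upward-closed family of its subsets with $\emptyset\notin\mathcal F$. There are a PAG whose vertices include $\mathbf X$, a true MAG, and a circle that is a tail in this MAG, such that a set $\mathbf S\subseteq\mathbf X$ identifies the circle if and only if $\mathbf S\in\mathcal F$.*

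The interaction remains strong when all vertices are available for intervention.

**Theorem 3.** *For every $n\ge1$ there are a PAG with $d=\Theta(n2^n)$ vertices and a true MAG $\mathcal M$ such that, for all $1\le k\le n$,*
$$\Omega\!\left(\frac{2^k d}{\log d}\right)\ \le\ \max_{|\mathbf S|\le k}g(\mathbf S,\mathcal M)\ \le\ O(k\,2^k d).$$

Thus the best single intervention identifies $O(d)$ circles, whereas $O(\log d)$ interventions identify $\Omega(d^2/\log^2d)$. For a submodular gain, $k$ interventions would yield at most $k$ times as much as the best single one.

### 3.2. Proofs for Section 3.1

#### 3.2.1. Proof of Theorem 1

Write $A\prec C$ if $A\to C$ is soft, and call $A$ the *lower end* and $C$ the *upper end* of this edge. The relation $\prec$ is transitive. Upper ends are nodes or sensors, and sensors have no children.

Let $\operatorname{In}(C)$ be the set of vertices whose edge with $C$ has an arrowhead at $C$ in $\mathcal M_0$. We claim that
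$$A\prec C\quad\Longrightarrow\quad\operatorname{In}(A)\subseteq\operatorname{In}(C).\tag{2}$$
For a node $u$, the set $\operatorname{In}(u)$ consists of:

- the nodes $w\not\ge u$;
- the switches and controls of the arcs $e$ with $e^+\le u$;
- the sensors $D$ with $e^+<u$ for some $e\in E(D)$;
- the pins $P_A$ with $A\preceq u$.

Each condition persists when $u$ is replaced by a larger node. The remaining cases are $\operatorname{In}(B_e)=\{e^-,P_{B_e}\}\cup\Lambda(e)$ and $\operatorname{In}(X)=\{P_X\}$, for which (2) is read off the table.

The table also shows that every proper descendant of a node $u$ in $\mathcal M_0$ is one of the following:
$$\text{a node }v>u,\qquad\text{a switch }B_f\text{ with }u\le f^-,\qquad\text{a sensor }D\text{ with }u\le f^-\text{ for some }f\in E(D).\tag{3}$$

**Lemma 1.** *$\mathcal M_0$ is a MAG. Moreover, $\mathcal M_F$ is ancestral if and only if (C1) and (C3) hold.*

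**Proof.** A directed cycle could contain only nodes and switches, and would give a cycle in the network. By (3) and (N2), no bi-directed edge joins a node to one of its descendants. Sensors have no children and anchors have no parents. Hence $\mathcal M_0$ is ancestral.

Suppose $\langle Y,Q_1,\dots,Q_t,Z\rangle$ is an inducing path with $Y,Z$ non-adjacent. By the ancestral property, $Q_1$ is not an ancestor of $Y$, and $Q_t$ is not an ancestor of $Z$. So $Q_1$ is an ancestor of $Z$, $Q_t$ is an ancestor of $Y$, and $t\ge2$. Consecutive interior vertices are joined by a bi-directed edge and both have children, so they are nodes. By (3), each of $Y,Z$ is a node, a switch or a sensor. Up to symmetry there are four cases.

- $Z$ is a node. Then $Q_1<Z$, so $Y\in\operatorname{In}(Q_1)\subseteq\operatorname{In}(Z)$, and $Y,Z$ are adjacent.
- Both are sensors. Then they are adjacent.
- $Y=B_e$ and $Z=B_f$. Then $e^+\le Q_1\le f^-$ and $f^+\le Q_t\le e^-$, giving a cycle in the network.
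- $Y=B_e$ and $Z$ is a sensor. Then there are $f,f'\in E(Z)$ with $f^+<Q_t\le e^-<e^+\le Q_1\le f'^-$, contrary to (N2).

Each case is a contradiction, so $\mathcal M_0$ is a MAG.

Every directed edge of $\mathcal M_F$ is present in $\mathcal M_0$. Therefore $\mathcal M_F$ is ancestral exactly when no edge of $F$ has a lower end that is still an ancestor of its upper end. For edges into nodes this is (C3).

For $e\in E(D)$, the only directed path from $B_e$ to $D$ in $\mathcal M_0$ is the edge itself. Indeed, a longer one would give $e^+\le f^-$ for some $f\in E(D)$, contrary to (N2).

For a private sensor $D$ of $e$ and $X\in\Lambda(e)$, the only directed paths from $X$ to $D$ are $X\to D$ and $X\to B_e\to D$. Any other passes through a node, which gives $f^+\le e^-$ for an arc $f$ labeled by $X$, contrary to (N1). So for edges into sensors the condition is (C1). □

Call an arrowhead of $\mathcal M_F$ *new* if it is a tail in $\mathcal M_0$, and *old* otherwise.

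**Lemma 2.** *If (C2) holds, then no minimal collider path of $\mathcal M_F$ has a new arrowhead at an interior vertex.*

**Proof.** Let $\langle Q_0,\dots,Q_p\rangle$ be a minimal collider path. Call one of its edges *bad* if it belongs to $F$ and its lower end is interior. We must show that there is no bad edge.

Suppose first that some bad edge has a node as its upper end. Among these nodes choose $v$ maximal with respect to $<$. Reversing the path if necessary, let $v=Q_t$, with the bad edge joining $Q_{t-1}$ and $Q_t$. Take the smallest $s$ such that $Q_s,\dots,Q_{t-1}$ are all interior and all $\prec v$, and put $Z=Q_{s-1}$. Then either $Z$ is an endpoint or $Z\not\prec v$. We show that $Z$ and $v$ are joined by a shortcut. Consider the arrowhead at $Q_s$ on its edge with $Z$.

**(i) It is old.** Then $Z\in\operatorname{In}(Q_s)\subseteq\operatorname{In}(v)$ by (2). This suffices if $Z$ is an endpoint. If $Z$ is interior, its edge with $Q_s$ has an arrowhead at $Z$. That arrowhead is old, since otherwise $Z\prec Q_s\prec v$. Thus $Z\leftrightarrow Q_s$ in $\mathcal M_0$, so $Z$ is a node or a sensor. As $Z\in\operatorname{In}(v)$ and $Z\not\prec v$, we get $Z\leftrightarrow v$.

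**(ii) It is new and $Z$ is a node.** Then $Z$ is the upper end of a bad edge, so $Z\not>v$ by the choice of $v$. Hence $Z\in\operatorname{In}(v)$. If $Z$ is interior, then also $Z\not<v$, so $Z\leftrightarrow v$.

**(iii) It is new and $Z$ is a sensor.** Then $Q_s$ has soft edges to both a node and a sensor, so $Q_s=B_e$ with $e\in E(Z)$. The edge between $Q_s$ and $Q_{s+1}$ is bi-directed in $\mathcal M_F$, because either both its ends are interior or it is the chosen bad edge. Every bi-directed edge at a switch is an edge of $F$ with the switch as its lower end. Since $Q_{s+1}\preceq v$, it follows that $Q_{s+1}$ is a node with $e^+\le Q_{s+1}\le v$. As $B_e\leftrightarrow Z$, condition (C2) gives $Q_{s+1}\ne e^+$. Hence $e^+<v$, and $Z\leftrightarrow v$.

All three cases contradict minimality. So the upper end of every bad edge is a sensor.

Now let $A\prec D$ be a bad edge. Then $A$ is a switch or a control. Let $Z$ be its other neighbor on the path. If the arrowhead at $A$ on the edge with $Z$ is new, then that edge is bad, $Z$ is a sensor, and $Z\leftrightarrow D$ is a shortcut. If it is old, the edge is a hard edge $Z\to A$, so $Z$ is an endpoint. By (2), $Z\in\operatorname{In}(D)$, which again gives a shortcut. □

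**Proof of Theorem 1.** Suppose (C1)–(C3) hold. By Lemma 1, $\mathcal M_F$ is ancestral. It contains all arrowheads of $\mathcal M_0$, so every collider path of $\mathcal M_0$ is a collider path of $\mathcal M_F$.

By Lemma 2, a minimal collider path of $\mathcal M_F$ is a collider path of $\mathcal M_0$, and it is therefore minimal there too. Conversely, suppose a minimal collider path of $\mathcal M_0$ were not minimal in $\mathcal M_F$. It would have a proper subsequence with the same endpoints that is a minimal collider path of $\mathcal M_F$, and hence a collider path of $\mathcal M_0$, which is impossible. So the two graphs have the same minimal collider paths.

An inducing path of $\mathcal M_F$ can be shortened to a minimal collider path, which is still inducing. That path is also inducing in $\mathcal M_0$, since ancestors in $\mathcal M_F$ are ancestors in $\mathcal M_0$. Its endpoints are thus adjacent. So $\mathcal M_F$ is a MAG, and it is equivalent to $\mathcal M_0$ by Fact 1.

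For the other direction, let $\mathcal M$ be a MAG equivalent to $\mathcal M_0$. The four unshielded colliders on the anchor cycle fix all marks of that cycle. Now use the following observation. Suppose the edge between $Z$ and $A$ has an arrowhead at $A$ in both graphs, and $C\ne Z$ is a neighbor of $A$ not adjacent to $Z$. Then the mark at $A$ on its edge with $C$ is the same in both graphs, because they have the same unshielded colliders.

Applied to the pair $(R_2,R_1)$, this gives $R_1\to P_A$ in $\mathcal M$ for every pin, since there are no undirected edges. Applied to $(R_1,P_A)$, it fixes all edges from pins to core vertices. Applied to $(P_A,A)$, it fixes every mark at $A$ on an edge to a core vertex $C$, unless $A\prec C$. Thus $\mathcal M=\mathcal M_F$ for some $F$.

Lemma 1 gives (C1) and (C3). A violation of (C2) would create the new unshielded collider $D\leftrightarrow B_e\leftrightarrow e^+$. □

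#### 3.2.2. Proof of Proposition 1

**Proof.** (1) Take any member of the class that agrees with $\mathcal M$ at $\mathbf S$. By (C1) and (C2), it contains $B_e\to e^+$ for every certified arc $e$. The given path is therefore directed in it, and (C3) forces $A\to v$.

(2) Write $\mathcal M=\mathcal M_F$, and let $\mathbf K$ be the set of vertices reachable from $A$ in $\Gamma_{\mathbf S}$. By assumption, $\mathbf K$ avoids $\mathbf S\cup\{v\}$. Change $F$ in two steps.

- For every $B_e\in\mathbf K$ with $\Lambda(e)\cap\mathbf S=\emptyset$, remove from $F$ all edges from $B_e$ to sensors, and all edges from controls to private sensors of $e$.
- Add to $F$ all soft edges from $\mathbf K$ to nodes outside $\mathbf K$.

Marks change only at vertices of $\mathbf K$ and at controls outside $\mathbf S$. The new graph thus agrees with $\mathcal M$ at $\mathbf S$, and it contains $A\leftrightarrow v$.

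Condition (C1) is preserved. If $B_e\leftrightarrow e^+$, then $B_e\in\mathbf K$ and $e^+\notin\mathbf K$, so $\Lambda(e)\cap\mathbf S=\emptyset$. The first step then leaves no bi-directed edge between $B_e$ and a sensor, which proves (C2). In the new graph, every child of a vertex of $\mathbf K$ is in $\mathbf K$ or is a sensor. So no vertex of $\mathbf K$ is an ancestor of a node outside $\mathbf K$, which proves (C3). By Theorem 1 the new graph belongs to the class, and the tail is not identified.

Taking $\mathbf S=\emptyset$ shows that every soft edge into a node is bi-directed in some member of the class. For soft edges into sensors, $\mathcal M_*$ is such a member. Together with Theorem 1, this proves the description of the PAG.

(3) Consider the identified circles on soft edges $A\to v$ into nodes. By part (2), $A$ reaches $v$ or a vertex of $\mathbf S$ in $\Gamma_{\mathbf S}$. There are at most $\tau(\mathbf S)d$ pairs of the first kind and at most $\tau(\mathbf S)|\mathbf S|d$ of the second.

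There are at most $(\lambda+1)d$ soft edges into private sensors in total. Changing the mark at $B_e$ on an edge to a shared sensor keeps a graph plain, so this mark is identified only if $B_e\in\mathbf S$. This accounts for at most $|\mathbf S|d$ further circles. Adding the four bounds and using $\tau(\mathbf S)\ge1$ gives the claim. □

#### 3.2.3. Proof of Theorem 2

**Proof.** Let $\mathbf X$ be the set of controls, and take two nodes $u,v$. For each minimal member $\mathbf T$ of $\mathcal F$, add a path from $u$ to $v$ with $|\mathbf T|$ arcs and new interior nodes. Label each of its arcs by a different element of $\mathbf T$. Let each arc be its own layer. Conditions (N1) and (N2) hold.

Take $\rho=1$, $W=0$ and the true MAG $\mathcal M_*$. For $\mathbf S\subseteq\mathbf X$, an arc is certified exactly when its label is in $\mathbf S$, and $\Gamma$ contains no vertex of $\mathbf S$. By Proposition 1, the tail of $u\to v$ is identified exactly when $\mathbf S$ contains a minimal member of $\mathcal F$. □

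#### 3.2.4. Proof of Theorem 3

The *butterfly* of dimension $n$ has the *junctions* $(i,z)$, where $0\le i\le n$ and $z\in\{0,1\}^n$. We call $i$ the *index* of the junction. *Level* $i\ge1$ consists of the $2^{n+1}$ *links* from $(i-1,z)$ to $(i,z')$, where $z$ and $z'$ agree outside coordinate $i$. Each junction has at most two incoming and two outgoing links. Every junction of index $0$ reaches exactly $2^i$ junctions of index $i$.

**Proof.** Use the butterfly as a network, with its levels as layers and a single control $X_i$ labeling level $i$. Take $\rho=1$, $W=0$ and $\mathcal M=\mathcal M_*$. Then $d=\Theta(n2^n)$.

By Proposition 1(1), the set $\{X_1,\dots,X_k\}$ identifies at least $2^{n+k}=\Omega(2^kd/\log d)$ tails.

If $|\mathbf S|\le k$, a directed path between nodes in $\Gamma_{\mathbf S}$ crosses at most $k$ levels. A node is therefore reached by fewer than $2^{k+1}$ nodes, and by at most twice as many switches. A switch $B_e$ is reached only by itself and the vertices that reach $e^-$. So $\tau(\mathbf S)\le2^{k+3}$, and Proposition 1(3) gives the upper bound. □

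## 4. Application 1: selection given the true MAG

We first remove all uncertainty from the selection problem by including the true MAG in the input.

### 4.1. Our result

**Theorem 4.** *Fix $0<\varepsilon<1$ and $b\ge1$. Given a PAG $\mathcal P$ on $d$ vertices, a MAG $\mathcal M\in[\mathcal P]$ and a budget $k$, it is NP-hard to distinguish the following cases.*

- **(Yes)** *Some $\mathbf S$ with $|\mathbf S|\le k$ has $g(\mathbf S,\mathcal M)\ge(1-d^{\varepsilon-1})\operatorname{circ}(\mathcal P)$.*
- **(No)** *Every $\mathbf S$ with $|\mathbf S|\le bk$ has $g(\mathbf S,\mathcal M)\le d^{\varepsilon-1}\operatorname{circ}(\mathcal P)$.*

By (1), the fraction in the second case cannot be lowered below $1/d$.

The reduction is from set cover. Condition (N1) prevents us from using one control repeatedly along a path, so every layer receives its own copy of the instance. A selection can then overspend on some layers at the expense of the others. We subdivide the links of a butterfly according to a code, so that a level in which most layers lack a cover lets very few links through. Proposition 1(3) turns this into a bound for all selections, including those that intervene on nodes, switches or sensors.

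### 4.2. Proofs for Section 4.1

We use the constant-factor hardness of set cover.

**Fact 2** (Bellare et al. [21]). *For every constant $\gamma\ge1$, given a set system and an integer $k_0$, it is NP-hard to distinguish whether there is a cover of size at most $k_0$ or no cover of size at most $\gamma k_0$.*

Take $\gamma=\lceil8b/\varepsilon\rceil$, and let the universe be $[m]=\{1,\dots,m\}$. We may assume that every element belongs to some set, and that $k_0$ is positive and at most the number of sets. By duplicating elements, we may also assume that there are at most $m$ sets and that $m$ is sufficiently large in terms of $b$ and $\varepsilon$.

Put $n=\lceil a\log_2m\rceil$ and $N=2^n$, for a constant $a$ chosen as follows. Call a quantity *small* if it is at most $(mn)^{O(1)}$ with an absolute exponent. Only finitely many such bounds are used here and in Section 5. We can therefore fix $a$, depending on $\varepsilon$, so that each of them is at most $N^{\varepsilon/8}$. Note that $N$ is polynomial in $m$.

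Let $L=8m^2$, let $q$ be a prime with $2L^2n<q\le4L^2n$, and put $\ell=q^3$. These quantities are small.

**Lemma 3.** *One can compute in polynomial time words $w_x\in[m]^\ell$, for $x\in\{0,1\}^{n+1}$, with the following property. For any $L$ distinct indices $x$, more than half of the positions display all $m$ symbols among the corresponding words.*

**Proof.** Let $p_x$ be the polynomial over $\mathbb F_q$ of degree at most $n$ with coefficient vector $x$. Fix a map $\varphi:\mathbb F_q\to[m]$ whose fibers have size at least $\lfloor q/m\rfloor\ge q/(2m)$. Index the positions by $(\alpha,\beta,\beta')\in\mathbb F_q^3$, and put
$$w_x(\alpha,\beta,\beta')=\varphi\big(\beta\,p_x(\alpha)+\beta'\big).$$

Fix $L$ indices and choose a position uniformly. The probability that two of their polynomials agree at $\alpha$ is at most $\binom L2n/q<1/4$. For any other $\alpha$, the values $\beta p_x(\alpha)+\beta'$ are uniform and pairwise independent. The number of words displaying a given symbol then has mean at least $L/(2m)=4m$, and variance at most its mean. By Chebyshev's inequality, this number is zero with probability at most $1/(4m)$. A union bound shows that some symbol is missing with total probability less than $1/4+1/4$. □

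**The network.** Start with the butterfly of dimension $n$, and index the links of each level by $x\in\{0,1\}^{n+1}$. Replace every link by a path of $\ell$ arcs. Layer $(i,j)$ consists of the $j$-th arcs of the links in level $i$, so there are $r=n\ell$ layers.

For each layer $(i,j)$ and each set $\sigma$ of the instance, introduce a control $X_{i,j,\sigma}$. Label the $j$-th arc of link $x$ in level $i$ by
$$\{X_{i,j,\sigma}: w_x(j)\in\sigma\}.$$
A directed path visits the layers in strictly increasing order, so (N1) and (N2) hold. Put
$$k=rk_0,\qquad\theta=N^{1+3\varepsilon/8}.$$
We say that $\mathbf S$ *selects* the set $\sigma$ in layer $(i,j)$ if $X_{i,j,\sigma}\in\mathbf S$.

**Lemma 4.** *Apply Definition 2 to this network, with $\rho$ and $W/N$ small.*

1. *We have $N\le d\le N^{1+\varepsilon/8}$, and hence $d^{1-\varepsilon}\le N^{1-7\varepsilon/8}$.*
2. *Let $\mathcal M$ be plain and $|\mathbf S|\le bk$. If in no layer the sets selected by $\mathbf S$ form a cover of size at most $\gamma k_0$, then $g(\mathbf S,\mathcal M)\le\theta$.*

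**Proof.** There are $2rN$ switches, at most $2(r+1)N$ nodes, at most $rm$ controls, and $2\rho rN+rW$ sensors. The pins double the count and there are four anchors. So $d\ge N$ and $d/N$ is small, which gives part (1).

For part (2), call a layer *covered* if the sets selected there form a cover. Each covered layer uses more than $\gamma k_0$ vertices of $\mathbf S$, so at most $br/\gamma$ layers are covered. Call a level *open* if at least half of its $\ell$ layers are covered. There are at most $2bn/\gamma\le\varepsilon n/4$ open levels.

Call a link *passable* if each of its arcs has a label in $\mathbf S$. In a level that is not open, more than half of the positions have an uncovered element, and no passable link displays that element at that position. By Lemma 3, such a level has fewer than $L$ passable links.

Fix a junction $y$, and let $J_i$ be the set of junctions of index $i$ that reach $y$ in $\Gamma_{\mathbf S}$. At the index of $y$ this set has size one. Going backwards, we always have $|J_{i-1}|\le2|J_i|$, and we have $|J_{i-1}|<L$ when level $i$ is not open. Hence, for all $i$,
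$$|J_i|\le L\,2^{\varepsilon n/4}=LN^{\varepsilon/4}.$$

A vertex of $\Gamma$ that reaches $y$ in $\Gamma_{\mathbf S}$ either lies in some $J_i$, or is one of the $2\ell-1$ interior vertices of a link entering a junction in some $J_i$. A vertex that reaches an interior vertex of a link either is interior to that link or reaches its first junction. Therefore
$$\tau(\mathbf S)\le4\ell(n+1)LN^{\varepsilon/4}+2\ell.$$
Since $d/N$, $|\mathbf S|$ and $\lambda\le m$ are small, Proposition 1(3) bounds $g(\mathbf S,\mathcal M)$ by $N^{1+\varepsilon/4}$ times a small quantity. This is at most $\theta$. □

**Proof of Theorem 4.** Take $\rho=1$, $W=0$ and $\mathcal M=\mathcal M_*$. By Proposition 1, the PAG can be written down in polynomial time. Every junction of index $0$ has a soft edge to every junction of index $n$, so $\operatorname{circ}(\mathcal P)\ge N^2$. By Lemma 4(1),
$$d^{\varepsilon-1}\operatorname{circ}(\mathcal P)\ \ge\ N^{1+7\varepsilon/8}\ \ge\ \theta.$$

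Suppose there is a cover of size at most $k_0$, and let $\mathbf S$ select it in every layer. Then $|\mathbf S|\le k$ and every arc is certified. By Proposition 1(1), all circles on edges into nodes are identified. At most $(m+1)d\le\theta$ circles remain, so (Yes) holds.

If there is no cover of size at most $\gamma k_0$, then Lemma 4(2) gives (No). Fact 2 completes the proof. □

## 5. Application 2: active learning under the uniform prior

Theorem 4 chooses the true MAG adversarially, whereas the selection criterion of [1] treats all MAGs in the class as equally likely. In this section we show that averaging over the class does not help.

### 5.1. Our result

**Theorem 5.** *Fix $0<\varepsilon<1$ and $b\ge1$. Unless NP = RP, no randomized polynomial-time algorithm has the following property. For every PAG $\mathcal P$ on $d$ vertices and every budget $k$, when given $\mathcal P$, $k$ and a uniformly random $\mathcal M\in[\mathcal P]$, it returns a set $\mathbf S$ with $|\mathbf S|\le bk$ and*
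$$\mathbb E\,[g(\mathbf S,\mathcal M)]\ \ge\ \frac{\operatorname{OPT}_k(\mathcal P)}{d^{1-\varepsilon}}.$$

The algorithm sees $\mathcal M$, while the benchmark $\operatorname{OPT}_k$ must fix its set in advance. An algorithm that sees $\mathcal M$ can simulate the outcome of every intervention, which gives the following consequence.

**Corollary 1.** *Fix $0<\varepsilon<1$ and $b\ge1$. Unless NP = RP, every polynomial-time adaptive strategy in the framework of [1] has a PAG $\mathcal P$ and a budget $k$ on which its first $\lfloor bk\rfloor$ interventions identify fewer than $\operatorname{OPT}_k(\mathcal P)/d^{1-\varepsilon}$ circles in expectation under the uniform prior.*

The main difficulty is that an unforced edge $B_e\to e^+$ leaves many marks between nodes free, so MAGs that are not plain could dominate the class. The shared sensors prevent this. When $B_e\to e^+$ is present, the $W$ marks at $B_e$ toward shared sensors can vary, and for large $W$ this outweighs the freedom that is lost.

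**Remark 1.** The proof shows that, on the hard PAGs, the uniform prior can be sampled in polynomial time up to negligible error. The obstacle is thus the interaction among the interventions, and a better sampler for the prior would not remove it.

### 5.2. Proofs for Section 5.1

Use the network of Section 4.2, and let $E$ be its set of arcs, so $|E|=2rN$. Put
$$\kappa=8\ell^2N,\qquad W=2\kappa,\qquad\rho=2\lceil\log_2(2|E|)\rceil,\qquad\delta=|E|\,2^{-\kappa}.$$
Both $\rho$ and $W/N$ are small, so Lemma 4 applies. For large $m$ we have $\delta d^2\le1$ and $\delta\le1/2$. Let $\mathcal P$ be the resulting PAG.

By (C1), a uniformly random plain MAG is produced by the following independent choices.

- Each mark at a switch toward a shared sensor is a fair bit.
- For each private sensor $D$ of an arc $e$, one of $2^{|\Lambda(e)|}+1$ patterns is chosen uniformly. In one pattern all soft edges into $D$ are directed. In the others, $B_e\leftrightarrow D$ and the marks at the controls toward $D$ are arbitrary.

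**Lemma 5.** *At least a $1-\delta$ fraction of the MAGs in $[\mathcal P]$ are plain.*

**Proof.** For an arc $e$, let $T_e$ be the set of pairs $(A,v)$ such that $A$ reaches $B_e$ in $\Gamma$ and $v$ is a node with $e^+\le v$. Suppose $e$ lies in level $i$. Counting backwards and forwards in the butterfly, at most $\ell2^{i+2}$ vertices reach $B_e$, and at most $\ell2^{n-i+1}$ nodes are reachable from $e^+$. Hence $|T_e|\le\kappa$.

Call $e$ *idle* in a plain MAG if $B_e$ has no bi-directed edge to a shared sensor. In a uniformly random plain MAG, the arcs are idle independently, each with probability $2^{-W}$.

Take any $\mathcal M_F\in[\mathcal P]$. Split $F$ into the set $F'$ of edges into sensors and the set $F''$ of edges into nodes. By (C1), $\mathcal M_{F'}$ is plain. By (C2), $\mathcal M_F$ contains $B_e\to e^+$ whenever $e$ is not idle in $\mathcal M_{F'}$.

If the soft edge from $A$ to $v$ belongs to $F''$, choose a directed path from $A$ to $v$ in $\Gamma$. By (C3) it is not directed in $\mathcal M_F$, so it contains $B_e\to e^+$ for some idle arc $e$. Thus $(A,v)\in T_e$. Given $F'$, there are therefore at most $2^{\kappa I}$ choices of $F''$, where $I$ is the number of idle arcs. Averaging over plain MAGs,
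$$\frac{|[\mathcal P]|}{\#\{\text{plain MAGs}\}}\ \le\ \mathbb E\,[2^{\kappa I}]\ \le\ (1+2^{\kappa-W})^{|E|}\ \le\ \exp(\delta).$$
The claim follows from $\exp(-\delta)\ge1-\delta$. □

**Lemma 6.** *If there is a cover of size at most $k_0$, then $\operatorname{OPT}_k(\mathcal P)\ge N^2/4$.*

**Proof.** Let $\mathbf S$ select the cover in every layer, so that $|\mathbf S|\le k$. Each arc $e$ has a control $X\in\Lambda(e)\cap\mathbf S$. In a uniformly random plain MAG, each private sensor $D$ of $e$ independently has $X\leftrightarrow D$ with probability
$$\frac{2^{|\Lambda(e)|-1}}{2^{|\Lambda(e)|}+1}\ \ge\ \frac13.$$
So $e$ fails to be certified with probability at most $(2/3)^\rho\le1/(2|E|)$, and with probability at least $1/2$ all arcs are certified.

In that event, Proposition 1(1) identifies the $N^2$ tails between junctions of index $0$ and junctions of index $n$. By Lemma 5, the expected gain over $[\mathcal P]$ is at least $(1-\delta)N^2/2\ge N^2/4$. □

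**Proof of Theorem 5.** Suppose such an algorithm exists. Given a set cover instance, build $\mathcal P$, sample a uniformly random plain MAG $\mathcal M$, and run the algorithm on $(\mathcal P,k,\mathcal M)$. Accept if, in some layer, the sets selected by its output $\mathbf S$ form a cover of size at most $\gamma k_0$.

This test takes polynomial time. Each pattern can be drawn by rejection sampling with a polynomial limit on the number of attempts. All draws then succeed with probability at least $1/2$, and conditioned on success the distribution is exact. If a draw fails, reject.

If there is no cover of size at most $\gamma k_0$, the test never accepts.

If there is a cover of size at most $k_0$, Lemma 6 and Lemma 4(1) show that the expected gain of the algorithm over $[\mathcal P]$ is at least $N^{1+7\varepsilon/8}/4$. By Lemma 5, the MAGs that are not plain contribute at most $\delta d^2\le1$ to this expectation. For large $m$, the expected gain on a uniformly random plain MAG is thus at least
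$$N^{1+7\varepsilon/8}/4-1\ \ge\ 2\theta.$$
The gain never exceeds $d^2$, so it exceeds $\theta$ with probability at least $\theta/d^2\ge1/d^2$. Whenever it does, Lemma 4(2) implies that the test accepts.

Repeating the test $O(d^2)$ times solves the problem of Fact 2 with one-sided error. Hence NP = RP. □

## 6. Conclusion

Local BK admits complete and efficient deduction in the presence of latent confounders, but choosing which local BK to acquire is hard. For the number of circles identified within a budget, the worst-case approximation factor has exponent exactly one. This holds for a given true MAG unless P = NP, and under the uniform prior unless NP = RP. The cause is that tails can depend jointly on arbitrarily many interventions, which never happens to edge orientations under causal sufficiency.

Our PAGs have large cliques and many bi-directed edges. It would be worthwhile to determine which guarantees can be recovered when the degree or the number of latent variables is bounded. The expected number of interventions needed to identify the whole MAG is a different objective, whose approximability is not settled by these results.

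## References

[1] T.-Z. Wang, T. Qin, Z.-H. Zhou, Sound and complete causal identification with latent variables given local background knowledge, Artif. Intell. 322 (2023) 103964.

[2] T. Richardson, P. Spirtes, Ancestral graph Markov models, Ann. Stat. 30 (2002) 962–1030.

[3] J. Zhang, On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias, Artif. Intell. 172 (2008) 1873–1896.

[4] Y. He, Z. Geng, Active learning of causal networks with intervention experiments and optimal designs, J. Mach. Learn. Res. 9 (2008) 2523–2547.

[5] A. Ghassami, S. Salehkaleybar, N. Kiyavash, E. Bareinboim, Budgeted experiment design for causal structure learning, in: International Conference on Machine Learning, 2018.

[6] M. Wienöbst, M. Bannach, M. Liśkiewicz, Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications, J. Mach. Learn. Res. 24 (2023).

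[7] A. Jaber, M. Kocaoglu, K. Shanmugam, E. Bareinboim, Causal discovery from soft interventions with unknown targets: characterization and learning, in: Advances in Neural Information Processing Systems, 2020.

[8] S. Sussex, C. Uhler, A. Krause, Near-optimal multi-perturbation experimental design for causal structure learning, in: Advances in Neural Information Processing Systems, 2021.

[9] D. Choo, K. Shiragur, A. Bhattacharyya, Verification and search algorithms for causal DAGs, in: Advances in Neural Information Processing Systems, 2022.

[10] D. Choo, K. Shiragur, Subset verification and search algorithms for causal DAGs, in: International Conference on Artificial Intelligence and Statistics, 2023.

[11] M. Kocaoglu, K. Shanmugam, E. Bareinboim, Experimental design for learning causal graphs with latent variables, in: Advances in Neural Information Processing Systems, 2017.

[12] R. Addanki, S.P. Kasiviswanathan, A. McGregor, C. Musco, Efficient intervention design for causal discovery with latents, in: International Conference on Machine Learning, 2020.

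[13] A. Venkateswaran, E. Perković, Towards complete causal explanation with expert knowledge, arXiv:2407.07338.

[14] T.-Z. Wang, Z.-H. Zhou, Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables, arXiv:2612.24476, 2026.

[15] A.A. Razborov, Lower bounds for deterministic and nondeterministic branching programs, in: Fundamentals of Computation Theory, 1991, pp. 47–60.

[16] D. Zuckerman, Linear degree extractors and the inapproximability of max clique and chromatic number, Theory Comput. 3 (2007) 103–128.

[17] P. Elias, Zero error capacity under list decoding, IEEE Trans. Inf. Theory 34 (1988) 1070–1074.

[18] J.L. Carter, M.N. Wegman, Universal classes of hash functions, J. Comput. Syst. Sci. 18 (1979) 143–154.

[19] M. Jerrum, L. Valiant, V. Vazirani, Random generation of combinatorial structures from a uniform distribution, Theor. Comput. Sci. 43 (1986) 169–188.

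[20] H. Zhao, Z. Zheng, B. Liu, On the Markov equivalence of maximal ancestral graphs, Sci. China Ser. A, Math. 48 (2005) 548–562.

[21] M. Bellare, S. Goldwasser, C. Lund, A. Russell, Efficient probabilistically checkable proofs and applications to approximation, in: ACM Symposium on Theory of Computing, 1993, pp. 294–304.
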